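# The Rate-Distortion Limit of Lossy Compressed Sensing over All Measurement Matrices: Bernoulli–Gaussian Sources of Density up to 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study lossy compressed sensing (CS) in which the measurement matrix is optimized together with the source code. The source has $N$ independent entries, each standard Gaussian with probability $\rho$ and zero otherwise. The encoder sees $M\approx\delta N$ nonadaptive linear measurements. For $\rho\le1/5$ and matrices of unconstrained norm, we determine the smallest remote rate-distortion function (RDF) under mean square error as $N\to\infty$, at all rates and all $\delta$. It is attained by sensing a fraction $\min\{1,\delta/\rho\}$ of the entries without loss and discarding the others. The converse is non-asymptotic and holds for every matrix under arbitrary Gaussian noise. Its main tool is a new inequality for the leverage scores of a random set of columns. For $\rho\le1/5$, it follows that no ratio $\delta<\rho$ attains the direct RDF at any positive rate. For $\rho>1/5$, the formula is proved at low and at high rates, and to within one nat per measurement in between.

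**Index Terms—**Remote source coding, quantized compressed sensing, measurement matrix design, leverage scores, Brascamp–Lieb inequality.

## I. INTRODUCTION

A sensor that digitizes a sparse signal by compressed sensing (CS) spends two resources: linear measurements and bits. Each is well understood when the other is free. With unlimited bits, a signal of density $\rho$ can be recovered from about $\rho$ noiseless measurements per entry [1]. With unlimited measurements, the required rate is the direct rate-distortion function (RDF) of the source [2], [3]. The basic question about CS as a compression method [4] is what can be achieved when both are limited.

Leinonen, Codreanu, Juntti, and Kramer [5] formulated lossy CS as a remote source coding problem. They lower bounded the remote RDF by revealing the support to both terminals, and they approximated it numerically in small dimensions. They asked for an expression for the remote RDF, or for a tighter bound that replaces the shared support information. Any such bound must account for the bits spent on the support. This is difficult because the encoder may know the support only partially, and because a matrix can mix the entries arbitrarily.

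**Contributions:** We solve the problem for the best measurement matrix. Let $R_\rho$ be the direct RDF of one Bernoulli–Gaussian entry, and let $\delta$ be the number of nonadaptive measurements per entry. For $\rho\le1/5$ and matrices of unconstrained norm, the smallest remote RDF converges to

$$R^{\rm ts}(\vartheta,D)\triangleq\vartheta\,R_\rho\!\Big(\rho-\frac{\rho-D}{\vartheta}\Big),\qquad \rho(1-\vartheta)<D<\rho,\tag{1}$$

with $\vartheta=\min\{1,\delta/\rho\}$. This is the performance of time sharing between lossless sensing and no sensing. The results are as follows:

- A single-letter lower bound for every matrix, dimension, and Gaussian noise covariance, in which the decoder is not given the support (Theorem 1).
- The limit (1) for $\rho\le1/5$, and for uniformly $K$-sparse vectors with $K/N\to\rho<1/5$ (Theorem 2).
- The optimal design for independent entries with unequal variances and unequal densities up to $1/5$ (Theorem 3).
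- For $\rho\le1/5$, the number of measurements needed to attain the direct RDF, and the exact high-rate cost of the unknown support (Section V).

For $\rho>1/5$, our bounds at intermediate rates differ by less than one nat per measurement. We do not evaluate the remote RDF of a prescribed matrix.

**Related works:** Kipnis, Eldar, and Goldsmith [6] optimized jointly over linear samplers and source codes for Gaussian sources. For sparse sources, their converse applies after the support is revealed, as does that of [5]. The schemes in [7], [8] are analyzed for random matrices and do not give the optimum over matrices. Lossless sensing at ratio $\rho$ is known [1], so the achievability of (1) is routine. Our contribution is the converse.

Wu [9] recently proved that time sharing is optimal for linear lossy encoding of Bernoulli sources over $\mathbb F_2$. There the decoder receives the whole output of the linear map. The real analogue of that problem is the infinite-rate endpoint of (1), which follows from a rank count. Here a nonlinear encoder of limited rate follows the linear map.

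We use the dual form of the RDF [10] and the geometric Brascamp–Lieb inequality [11], [12]. The random set in Lemma 1 extends a determinantal sample [13]. Its construction pairs the Cauchy–Binet formula with a planar Gaussian integral, a device familiar from dimensional reduction [14].

**Organization:** Section II states the problem. Section III proves the lower bound, and Section IV shows that it is attained. Section V derives consequences, and Section VI concludes.

**Notations:** Logarithms are natural and rates are in nats. $G$ is a standard Gaussian variable, and $\gamma_\sigma$ is the density of $\sigma G$. The binary entropy is $h(\cdot)$, the pseudoinverse is $(\cdot)^+$, and $\operatorname{shc}x\triangleq\sinh(x)/x$. A pattern $\mathbf b\in\{0,1\}^N$ is identified with its support $\mathcal S$.

## II. LOSSY CS WITH MEASUREMENT MATRIX DESIGN

### A. Source Model

The source emits independent copies of $\mathbf X\in\mathbb R^N$, where $X_i=\sigma_iB_iG_i$. All $B_i$ and $G_i$ are independent, $G_i\sim\mathcal N(0,1)$, $B_i$ is Bernoulli with mean $\rho_i\in(0,1)$, and $\sigma_i>0$. The source is *homogeneous* with density $\rho$ if $\rho_i=\rho$ and $\sigma_i=1$ for all $i$.

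In the *uniformly $K$-sparse* source, a case of the model in [5], $\sigma_i=1$ and $\mathbf B$ is instead uniform over the patterns with $K$ ones.

### B. Noisy CS

The encoder observes

$$\mathbf Y=\boldsymbol\Phi\mathbf X+\mathbf W,\tag{2}$$

where $\boldsymbol\Phi\in\mathbb R^{M\times N}$ is known to both terminals. The noise $\mathbf W\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf W})$ is independent of $\mathbf X$. Its covariance may be singular or zero.

### C. Remote RDF and the Design Problem

The least rate per entry of block codes with distortion $D$ is the remote RDF [2], [5]

$$R^{\rm rem}_{\boldsymbol\Phi}(D)=\frac1N\inf\big\{I(\mathbf Y;\hat{\mathbf X}):\ \mathbb E\|\mathbf X-\hat{\mathbf X}\|^2\le ND\big\},\tag{3}$$

where $\mathbf X\to\mathbf Y\to\hat{\mathbf X}$ is a Markov chain.

**Definition 1.** (*Lossy CS design problem*) For a given noise covariance, determine
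$$R^\star_{M,N}(D)\triangleq\inf_{\boldsymbol\Phi\in\mathbb R^{M\times N}}R^{\rm rem}_{\boldsymbol\Phi}(D).$$

For a water level $\eta>0$, the Lagrangian form of (3) is

$$J_{\boldsymbol\Phi}(\eta)\triangleq\sup\Big\{\frac{\mathbb E\|\mathbf X\|^2-\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2}{2\eta}-I(\mathbf Y;\hat{\mathbf X})\Big\},\tag{4}$$

with the supremum over square integrable $\hat{\mathbf X}$ satisfying the Markov condition.

### D. Direct RDF of One Entry

For a scalar $X=\sigma BG$ of density $\rho$, let

$$j(\rho,\sigma)\triangleq\sup_U\big\{\mathbb E[XU-U^2/2]-I(X;U)\big\}\in[0,\rho\sigma^2/2].\tag{5}$$

The RDF $R_\rho$ of $BG$ is convex, is positive on $(0,\rho)$, and vanishes at $\rho$. Hence

$$R_\rho(D)=\max_{\eta>0}\Big\{\frac{\rho-D}{2\eta}-j(\rho,\eta^{-1/2})\Big\},\qquad 0<D<\rho.\tag{6}$$

We use the Donsker–Varadhan inequality in the following form. If $f(T,U)$ is integrable and $\mathbb Ee^{f(T,u)}\le1$ for every fixed $u$, then

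$$\mathbb Ef(T,U)\le I(T;U).\tag{7}$$

The dual characterization of the RDF [10] gives a symmetric probability measure $Q$ whose *potential* $v(x)\triangleq\log\int e^{xu-u^2/2}Q(du)$ satisfies

$$j(\rho,\sigma)=\mathbb Ev(X),\qquad \mathbb Ee^{Xu-u^2/2-v(X)}\le1\quad\text{for all }u\in\mathbb R.\tag{8}$$

To recall why, note that $\mathbb Ev(X)$ is concave and vaguely upper semicontinuous in $Q$ on the compact set of sub-probability measures. It thus has a symmetric maximizer, necessarily of mass one. Differentiating toward a point mass at $u$ gives the inequality in (8). Then (7) gives $j\le\mathbb Ev(X)$, and the test channel $e^{xu-u^2/2-v(x)}Q(du)$ gives the reverse inequality.

The potential is even and convex, with $v(0)\le v(x)\le x^2/2$. In particular, $v(0)\le0$. Also, $j$ is a maximum of affine functions of $\rho$, so it is convex and continuous in $\rho\in(0,1)$.

## III. RATE-DISTORTION LOWER BOUND FOR EVERY MATRIX

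We reveal the support to the encoder only. We then construct an $N$-dimensional version of (8), in which each entry is weighted by the extent to which it is measured.

### A. Leverage Scores

Let $\boldsymbol\phi_i$ be $\sigma_i$ times the $i$th column of $\boldsymbol\Phi$. Let $\boldsymbol\Phi_{\mathcal S}\in\mathbb R^{M\times N}$ have columns $\boldsymbol\phi_i$ for $i\in\mathcal S$ and zero columns elsewhere. Define

$$\boldsymbol\Sigma_{\mathcal S}\triangleq\boldsymbol\Sigma_{\mathbf W}+\boldsymbol\Phi_{\mathcal S}\boldsymbol\Phi_{\mathcal S}^{\rm T},\qquad \boldsymbol P_{\mathcal S}\triangleq\boldsymbol\Phi_{\mathcal S}^{\rm T}\boldsymbol\Sigma_{\mathcal S}^{+}\boldsymbol\Phi_{\mathcal S}.$$

Then $\mathbf 0\preceq\boldsymbol P_{\mathcal S}\preceq\boldsymbol I$ and $\operatorname{rank}\boldsymbol P_{\mathcal S}\le\min\{M,|\mathcal S|\}$. Let $\mathbf Z\triangleq\mathbb E[\mathbf X|\mathbf Y,\mathbf B]$. Given the support $\mathcal S$, the vector $(Z_i/\sigma_i)_{i=1}^N$ has law $\mathcal N(\mathbf 0,\boldsymbol P_{\mathcal S})$.

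**Definition 2.** (*Leverage score*) For every $i$, whether or not $i\in\mathcal S$, let $\ell_i(\mathcal S)\triangleq(\boldsymbol P_{\mathcal S\cup\{i\}})_{ii}\in[0,1]$. Let $\theta_i\triangleq\mathbb E\ell_i(\mathbf B)$.

The score $\ell_i(\mathbf B)$ is independent of $B_i$. Therefore

$$\sum_i\rho_i\theta_i=\mathbb E\operatorname{Tr}\boldsymbol P_{\mathbf B}\le M,\qquad D_{\mathbf Z|\mathbf B}\triangleq\frac{\mathbb E\|\mathbf X-\mathbf Z\|^2}{N}=\frac1N\sum_i\rho_i\sigma_i^2(1-\theta_i).\tag{9}$$

### B. Support Inequality

For constant exponents, the next lemma is Hölder's inequality. Here each exponent depends on the rest of the pattern.

**Lemma 1.** *Let $q_i$ and $q_i'$, $i=1,\dots,N$, be positive probability mass functions on $\{0,1\}$. Then*

$$\sum_{\mathbf b\in\{0,1\}^N}\ \prod_{i=1}^Nq_i(b_i)^{\ell_i(\mathbf b)}\,q_i'(b_i)^{1-\ell_i(\mathbf b)}\le1.\tag{10}$$

*Proof.* The range of $\boldsymbol\Phi_{\mathcal S}$ lies in that of $\boldsymbol\Sigma_{\mathcal S}$. Hence the scores for $\boldsymbol\Sigma_{\mathbf W}+\epsilon\boldsymbol I$ converge to those for $\boldsymbol\Sigma_{\mathbf W}$ as $\epsilon\downarrow0$. We may thus assume nonsingular noise and, after whitening, $\boldsymbol\Sigma_{\mathbf W}=\boldsymbol I$. The matrix determinant lemma gives

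$$1-\ell_i(\mathcal S)=\det\boldsymbol\Sigma_{\mathcal S\setminus\{i\}}\big/\det\boldsymbol\Sigma_{\mathcal S\cup\{i\}}.\tag{11}$$

Let $\Gamma_{\mathcal T}\ge0$ be the Gram determinant of $\{\boldsymbol\phi_i\}_{i\in\mathcal T}$, with $\Gamma_\emptyset=1$. For independent standard Gaussian vectors $\mathbf N_1,\mathbf N_2\in\mathbb R^M$, put
$$\xi_i\triangleq\exp\big(-\tfrac12(\boldsymbol\phi_i^{\rm T}\mathbf N_1)^2-\tfrac12(\boldsymbol\phi_i^{\rm T}\mathbf N_2)^2\big)\in(0,1].$$
The Cauchy–Binet formula and Gaussian integration give

$$\det\boldsymbol\Sigma_{\mathcal S}=\sum_{\mathcal T\subseteq\mathcal S}\Gamma_{\mathcal T},\qquad \frac1{\det\boldsymbol\Sigma_{\mathcal S}}=\mathbb E\prod_{i\in\mathcal S}\xi_i.\tag{12}$$

For $\mathcal C\subseteq\{1,\dots,N\}$, define
$$\pi_{\mathcal S}(\mathcal C)\triangleq\Gamma_{\mathcal C\cap\mathcal S}\ \mathbb E\Big[\prod_{i\in\mathcal C\setminus\mathcal S}(1-\xi_i)\prod_{i\notin\mathcal C\setminus\mathcal S}\xi_i\Big]\ge0 .$$

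Sum separately over $\mathcal C\cap\mathcal S$ and $\mathcal C\setminus\mathcal S$. The two sums are the two expressions in (12), so $\pi_{\mathcal S}$ is a probability distribution.

Now restrict the sum to $\mathcal C\not\ni i$. The first factor becomes $\det\boldsymbol\Sigma_{\mathcal S\setminus\{i\}}$, and the second becomes $1/\det\boldsymbol\Sigma_{\mathcal S\cup\{i\}}$. By (11), a set drawn from $\pi_{\mathcal S}$ contains $i$ with probability $\ell_i(\mathcal S)$, for every $i$.

By the weighted arithmetic–geometric mean inequality, the left side of (10) is therefore at most

$$\sum_{\mathcal C}\sum_{\mathbf b}\pi_{\mathbf b}(\mathcal C)\prod_{i\in\mathcal C}q_i(b_i)\prod_{i\notin\mathcal C}q_i'(b_i).\tag{13}$$

For fixed $\mathcal C$, the weight $\pi_{\mathbf b}(\mathcal C)$ depends only on $(b_i)_{i\in\mathcal C}$. Each factor $q_i'$ in (13) thus sums to one and can be replaced by $q_i$. After this replacement, (13) equals $\sum_{\mathbf b}\prod_iq_i(b_i)\sum_{\mathcal C}\pi_{\mathbf b}(\mathcal C)=1$. $\square$

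### C. Potentials for Partially Measured Entries

Fix $(\rho,\sigma)$ and its potential $v$. Throughout, $t=u^2/2$. For an even function $f$, write
$$\mathcal Lf(t)\triangleq\log\mathbb Ee^{\sigma Gu-t-f(\sigma G)}.$$
Define $c\triangleq(1-\rho)e^{-v(0)}$, $a\triangleq(1-c)/\rho$, $\lambda\triangleq(1-\rho)/\rho$, and
$$\psi(t)\triangleq\log\frac{1-ce^{-t}}{\rho},\qquad\varphi(t)\triangleq\log\frac{1-(1-\rho)e^{-t}}{\rho}.$$
By (8) and $v(0)\le0$, we have $1-\rho\le c<1$ and

$$\mathcal Lv\le\psi\le\varphi.\tag{14}$$

Both $\psi$ and $\varphi$ are increasing and concave, with $\psi(0)=\log a$ and $\varphi(0)=0$. Moreover, $\gamma_1e^v=Q*\gamma_1$ is a probability density. So (14) at $t=0$ and the Cauchy–Schwarz inequality give

$$a\ge\int\gamma_\sigma e^{-v}\ge\Big(\int\sqrt{\gamma_\sigma\gamma_1}\Big)^2=\frac{2\sigma}{1+\sigma^2}.\tag{15}$$

**Definition 3.** (*Regular pair*) The pair $(\rho,\sigma)$ is regular if, for each $\ell\in(0,1]$, there is an even continuous function $v_\ell$ of at most quadratic growth with $\mathbb Ev_\ell(\sigma G)\le\mathbb Ev(\sigma G)$ and

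$$\mathcal Lv_\ell(t)\le\psi_\ell(t)\triangleq\psi(\ell t)+\frac{1-\ell}{\ell}\varphi(\ell t),\qquad t\ge0.\tag{16}$$

The choice $v_1=v$ always works, so we consider $\ell<1$.

**Lemma 2.** *For all $t\ge0$, we have $\psi_\ell(t)\ge\min\{\psi(t),\ \log a+\lambda t\}$.*

*Proof.* Let $t>0$, $r=1-e^{-t}$, $s=1-e^{-\ell t}$, and $k=c/(1-c)$. The minimum equals $\log a+z$, where $z=\min\{\log(1+kr),\lambda t\}$. Also,
$$\psi_\ell(t)=\log a+\log(1+ks)+\tfrac{1-\ell}{\ell}\log(1+\lambda s).$$
Since $k\ge(e^z-1)/r$ and $\lambda\ge z/t$, it suffices to show that
$$\Delta(z)\triangleq\log\Big(1+\frac sr(e^z-1)\Big)+\frac{1-\ell}{\ell}\log\Big(1+\frac stz\Big)-z$$
is nonnegative for $z\ge0$. We have $\Delta(0)=0$ and
$$\Delta'(z)=\frac{(1-\ell)s/(\ell t)}{1+sz/t}-\frac{1-s/r}{1+(s/r)(e^z-1)}.$$
The first denominator is at most the second, because $r\le t$. The ratio of the first numerator to the second is
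$$\frac{\operatorname{shc}(\ell t/2)\operatorname{shc}(t/2)}{\operatorname{shc}((1-\ell)t/2)}\ge1.$$
Thus $\Delta'\ge0$. $\square$

**Proposition 1.** *If $\rho\le1/5$, then $(\rho,\sigma)$ is regular for every $\sigma>0$. For any $\rho\in(0,1)$, it is regular if $\rho\sigma^2\le1$ or if $\sigma$ exceeds a threshold depending only on $\rho$.*

*Proof.* By (14) and Lemma 2, we can take $v_\ell=v$ whenever

$$\mathbb E\big[\cosh(\sigma Gu)e^{-v(\sigma G)}\big]\le ae^{t/\rho}\quad\text{for all }u\ge0.\tag{17}$$

We verify (17) in the first two cases and modify $v$ in the third.

*1) Low resolution: $\rho\sigma^2\le1$.* The first factor in (17) is nondecreasing in $|G|$ and the second is nonincreasing. By Chebyshev's association inequality, the expectation is at most $e^{\sigma^2t}\,\mathbb Ee^{-v(\sigma G)}\le ae^{t/\rho}$.

*2) Moderate resolution: $\rho\le1/5$ and $1\le\sigma\le4/\rho$.* By (15), $a\ge8\rho/(16+\rho^2)\ge0.49\rho$. Put $n=1/\rho\ge5$ and $x_0=\sqrt{3n}$. Then
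$$\frac{n^2e^{x_0^2/2}}{\operatorname{shc}(x_0^2)}=\frac{6n^3e^{-3n/2}}{1-e^{-6n}}<0.42,$$
since the middle expression decreases for $n\ge2$ and equals $0.4148\ldots$ at $n=5$. Consequently,

$$e^{x_0^2/2}/(\rho a)\le\operatorname{shc}(x_0^2).\tag{18}$$

The density $a^{-1}\gamma_\sigma e^{-v}$ is even, is nonincreasing in $|x|$, and has mass at most one. Put the missing mass at zero. The resulting law is a mixture of uniform laws on intervals $[-T,T]$, so its Laplace transform is $m(u)=\mathbb E\operatorname{shc}(Tu)$. The left side of (17) is at most $a\,m(u)$. By (14) and $c\ge1/2$,

$$m(u)\le\frac{e^t-c}{\rho a}+1=\frac{e^t+1-2c}{\rho a}\le\frac{e^t}{\rho a}.\tag{19}$$

By (18) and (19), the series
$$m(u)-\operatorname{shc}(x_0u)=\sum_{k\ge1}\frac{\mathbb ET^{2k}-x_0^{2k}}{(2k+1)!}\,u^{2k}$$
is nonpositive at $u=x_0$. Suppose it has a positive coefficient, and let $k_0$ be the index of the first one. All later coefficients are positive, because $(\mathbb ET^{2k})^{1/(2k)}$ is nondecreasing. The series divided by $u^{2k_0}$ is then nondecreasing in $u>0$. Whether or not $k_0$ exists, the series is therefore nonpositive on $[0,x_0]$.

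Using $\operatorname{shc}x\le e^{x^2/6}$, we obtain $m(u)\le e^{t/\rho}$ for $u\le x_0$. The same bound on $\operatorname{shc}$ turns (18) into $1/(\rho a)\le e^{\lambda x_0^2/2}$. Then (19) gives $m(u)\le e^{(1+\lambda)t}=e^{t/\rho}$ for $u\ge x_0$. This proves (17).

*3) High resolution: $\rho\le1/5$ and $\sigma\ge4/\rho$.* Put $L=\log(1/\rho)$ and $y=\ell t>0$. Concavity gives $\psi(t)\le\psi(y)+(t-y)\psi'(y)$, and so

$$\frac{\psi_\ell(t)-\ell\psi(t)}{1-\ell}\ge\big[\psi(y)-y\psi'(y)\big]+\frac ty\,\varphi(y).\tag{20}$$

The bracket is nondecreasing in $y$ and starts at $\log a$. The ratio $\varphi(y)/y$ is nonincreasing, and $\varphi(3)\ge\log(5(1-e^{-3}))>3/2$. For $y\le3$, the right side of (20) is thus at least $\log a+t/2$. For $y\ge3$, it is at least
$$\psi(3)-3\psi'(3)+\varphi(3)\ge2L+2\log(1-e^{-3})-\frac3{e^3-1}\ge2L-0.26\ge L+1.$$

Define
$$\alpha(x)\triangleq\min\big\{a\sqrt{2/3}\,e^{x^2/6},\ e^{L+1}\big\},\qquad v_{\rm G}\triangleq\log\frac{\gamma_\sigma}{\gamma_1},\qquad v_*\triangleq v_{\rm G}-\log\alpha.$$
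Then
$$\mathcal Lv_*(t)=\log\mathbb E\alpha(u+G)\le\min\{\log a+t/2,\ L+1\}.$$
Set $v_\ell=\ell v+(1-\ell)v_*$. Hölder's inequality gives $\mathcal Lv_\ell\le\ell\psi+(1-\ell)\mathcal Lv_*\le\psi_\ell$, which is (16).

It remains to compare the means. Write $\log\alpha(x)=L+1-\max\{d-x^2/6,0\}$, where $d=L+1-\log a+\frac12\log\frac32$. We have $L\le\log(\sigma/4)$, and $1/a\le\sigma$ by (15). Hence $d\le2\log\sigma$. Since $\sigma\ge20$,
$$\mathbb E\max\Big\{d-\frac{\sigma^2G^2}6,0\Big\}\le\frac{(4/3)\,d\sqrt{6d}}{\sigma\sqrt{2\pi}}\le\frac{1.31\,(2\log\sigma)^{3/2}}{\sigma}<1 .$$
Thus $\mathbb Ev_*(\sigma G)\le\mathbb Ev_{\rm G}(\sigma G)-L$.

Next, average the inequality $e^{\mathcal Lv(t)}\le1/\rho$ over $u\sim\mathcal N(0,\sigma^2-1)$. This gives $\mathbb Ee^{(v_{\rm G}-v)(\sigma G)}\le e^L$. By Jensen's inequality, $\mathbb Ev_{\rm G}(\sigma G)-L\le\mathbb Ev(\sigma G)$. Therefore $\mathbb Ev_\ell(\sigma G)\le\mathbb Ev(\sigma G)$.

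The three cases cover all $\sigma$ when $\rho\le1/5$.

For arbitrary $\rho$, repeat case 3 with the breakpoint $3$ replaced by a $y_0$ for which $2L+2\log(1-e^{-y_0})-y_0/(e^{y_0}-1)\ge3L/2$. Put $\beta=\varphi(y_0)/y_0$ and
$$\alpha(x)=\min\big\{a(1+\beta)^{-1/2}e^{\beta x^2/(2+2\beta)},\ e^{3L/2}\big\}.$$
Then $\mathcal Lv_*(t)\le\min\{\log a+\beta t,3L/2\}$, and (16) follows as before. By (15), $\mathbb E\log\alpha(\sigma G)\ge3L/2-O(\sigma^{-1}\log^{3/2}\sigma)$, with a constant depending only on $\rho$. This is at least $L$ for large $\sigma$. $\square$

### D. Characterization of the Lower Bound

We need the geometric Brascamp–Lieb inequality [11], [12]. Let $\boldsymbol w_i$ be unit vectors, and let $\ell_i>0$ satisfy $\sum_i\ell_i\boldsymbol w_i\boldsymbol w_i^{\rm T}=\boldsymbol I$. For a standard Gaussian vector $\mathbf G'$ and measurable $f_i\ge0$,

$$\mathbb E\prod_if_i(\boldsymbol w_i^{\rm T}\mathbf G')^{\ell_i}\le\prod_i\big(\mathbb Ef_i(G)\big)^{\ell_i}.\tag{21}$$

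The inequality also holds if $\sum_i\ell_i\boldsymbol w_i\boldsymbol w_i^{\rm T}\preceq\boldsymbol I$. To see this, complete the sum to $\boldsymbol I$ and assign the function $1$ to the added terms.

**Proposition 2.** *Let $j_i=j(\rho_i,\sigma_i/\sqrt\eta)$. If all pairs $(\rho_i,\sigma_i/\sqrt\eta)$ are regular, then for every $\boldsymbol\Phi$ and $\boldsymbol\Sigma_{\mathbf W}$,*

$$J_{\boldsymbol\Phi}(\eta)\le\sum_{i=1}^N\theta_i\,j_i.\tag{22}$$

*Without regularity, (22) holds with $j_i-(1-\rho_i)\log(1-\rho_i)$ in place of $j_i$.*

*Proof.* Replacing $(\mathbf X,\boldsymbol\Phi)$ by $(\mathbf X/\sqrt\eta,\sqrt\eta\,\boldsymbol\Phi)$ leaves the scores unchanged, so assume $\eta=1$. Attach the index $i$ to the objects of Section III-C, and abbreviate $\ell_i=\ell_i(\mathbf B)$. Define

$$V\triangleq\sum_{i:B_i=1}\ell_i\,v_{i,\ell_i}\big(Z_i/\sqrt{\ell_i}\big)+\sum_{i:B_i=0}\ell_i\,v_i(0),\tag{23}$$

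omitting terms with $\ell_i=0$. Given $\mathbf B$, each argument $Z_i/\sqrt{\ell_i}$ in the first sum has the law of $\sigma_iG$. Regularity, (8), and the independence of $\ell_i$ and $B_i$ give $\mathbb EV\le\sum_i\theta_ij_i$.

We claim that

$$\mathbb E\exp\big(\mathbf Z^{\rm T}\boldsymbol u-\|\boldsymbol u\|^2/2-V\big)\le1\quad\text{for all }\boldsymbol u\in\mathbb R^N.\tag{24}$$

Condition on the support $\mathcal S$ and put $t_i=u_i^2/2$. For $i\in\mathcal S$ with $\ell_i>0$, write the $i$th column of $\boldsymbol P_{\mathcal S}^{1/2}$ as $\sqrt{\ell_i}\,\boldsymbol w_i$, where $\boldsymbol w_i$ is a unit vector. All other columns vanish, so $\sum_i\ell_i\boldsymbol w_i\boldsymbol w_i^{\rm T}=\boldsymbol P_{\mathcal S}\preceq\boldsymbol I$. Jointly in law, $Z_i=\sigma_i\sqrt{\ell_i}\,\boldsymbol w_i^{\rm T}\mathbf G'$ for these indices, and $Z_i=0$ for the others.

Apply (21) with
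$$f_i(x)=\exp\big(\sigma_ixu_i/\sqrt{\ell_i}-t_i/\ell_i-v_{i,\ell_i}(\sigma_ix)\big).$$
By (16), the conditional expectation in (24) is at most

$$\prod_{i\in\mathcal S}e^{\ell_i\psi_i(t_i)+(1-\ell_i)\varphi_i(t_i)}\prod_{i\notin\mathcal S}e^{-t_i-\ell_iv_i(0)}.\tag{25}$$

For $i\in\mathcal S$ with $\ell_i=0$, we used $e^{-t_i}\le e^{\varphi_i(t_i)}$.

Multiplied by $\Pr(\mathbf B=\mathbf b)$, expression (25) is exactly the summand in (10) for
$$q_i(0)=c_ie^{-t_i},\qquad q_i'(0)=(1-\rho_i)e^{-t_i}.$$
Lemma 1 now proves (24).

Let $\mathbf X\to\mathbf Y\to\hat{\mathbf X}$. Since $\mathbf B$ is almost surely a function of $\mathbf X$, we have $\mathbb E[\mathbf X^{\rm T}\hat{\mathbf X}]=\mathbb E[\mathbf Z^{\rm T}\hat{\mathbf X}]$ and $I(\mathbf B,\mathbf Z;\hat{\mathbf X})\le I(\mathbf Y;\hat{\mathbf X})$. By (7) and (24),
$$\mathbb E\big[\mathbf X^{\rm T}\hat{\mathbf X}-\|\hat{\mathbf X}\|^2/2\big]-I(\mathbf Y;\hat{\mathbf X})\le\mathbb EV,$$
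which proves (22).

Without regularity, use $v_{i,\ell}=v_i$ and omit the second sum in (23). By (14) and concavity, $\ell\,\mathcal Lv_i(t/\ell)\le\ell\varphi_i(t/\ell)\le\varphi_i(t)$. Hence (24) holds by the same argument, with $q_i=q_i'$. The mean of $V$ is now $\sum_i\theta_i[j_i-(1-\rho_i)v_i(0)]$. Finally, $c_i<1$ gives $v_i(0)>\log(1-\rho_i)$. $\square$

**Theorem 1.** *Consider a homogeneous source and any $N$, $M$, $\boldsymbol\Phi$, and $\boldsymbol\Sigma_{\mathbf W}$. Let $\theta=1-D_{\mathbf Z|\mathbf B}/\rho$, so that $\theta\le\min\{1,M/(\rho N)\}$. If $\rho\le1/5$, then*

$$R^{\rm rem}_{\boldsymbol\Phi}(D)\ \ge\ \theta\,R_\rho\Big(\frac{D-D_{\mathbf Z|\mathbf B}}{\theta}\Big),\qquad D_{\mathbf Z|\mathbf B}<D<\rho.\tag{26}$$

*If $\rho>1/5$, there are $0<D_0\le D_1<\rho$, depending only on $\rho$, such that (26) holds whenever the argument of $R_\rho$ lies outside $(D_0,D_1)$. For all arguments, it holds after subtracting $\theta(1-\rho)\log\frac1{1-\rho}<M/N$ from the right side.*

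*Proof.* By (9), $\theta=N^{-1}\sum_i\theta_i$. When $(\rho,\eta^{-1/2})$ is regular, (4) and (22) give

$$R^{\rm rem}_{\boldsymbol\Phi}(D)\ge\frac{\rho-D}{2\eta}-\theta\,j(\rho,\eta^{-1/2}).\tag{27}$$

Put $D'=(D-D_{\mathbf Z|\mathbf B})/\theta$, so that $\rho-D=\theta(\rho-D')$. Choose $\eta$ to attain (6) at $D'$. Proposition 1 then gives (26) for $\rho\le1/5$. The last statement follows in the same way from the second part of Proposition 2.

It remains to find $D_0$ and $D_1$. As $D'\downarrow0$, we have $R_\rho(D')\to\infty$, so the maximizing $\eta$ tends to zero. Proposition 1 then applies, which gives $D_0$.

For $D_1$, note that

$$j(\rho,\sigma)>0\quad\text{for }\sigma>1.\tag{28}$$

Otherwise the point mass at zero would be an optimal $Q$, and (8) would give $\rho e^{(\sigma^2-1)t}\le1$ for all $t$. By (28), the supporting line of $R_\rho$ with $\eta=\rho$ touches it at some $D_1<\rho$. For $D'\ge D_1$, convexity lets us choose $\eta\ge\rho$, and Proposition 1 applies again. $\square$

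**Remark 1.** Equality holds in (26) when $\theta N$ entries are observed exactly and the others are not observed. Thus, for $\rho\le1/5$, erasing entries gives the smallest remote RDF among all systems (2) with the same $D_{\mathbf Z|\mathbf B}$. For a particular noisy matrix, (26) need not exceed the support side information bound of [5], and the larger of the two can be used.

## IV. OPTIMAL MEASUREMENT MATRICES

### A. "Select-Recover-and-Compress" Method

The method senses a fixed set $\mathcal A$ of entries, recovers them at the encoder, and compresses them directly.

**Proposition 3.** *Let $\mathbf B$ have any law, independent of the amplitudes. Let $\mathcal E$ be the event $\sum_{i\in\mathcal A}B_i<M$. Fix scalar test channels $X_i\to U_i$ with square integrable outputs, $i\in\mathcal A$. For every $\boldsymbol\Sigma_{\mathbf W}$ and $\epsilon>0$, there are a matrix $\boldsymbol\Phi$ and a test channel with*
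$$I(\mathbf Y;\hat{\mathbf X})\le\log2+\sum_{i\in\mathcal A}I(X_i;U_i),$$
$$\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2\le\sum_{i\in\mathcal A}\mathbb E(X_i-U_i)^2+\sum_{i\notin\mathcal A}\mathbb EX_i^2+\Pr(\mathcal E^{\rm c})\sum_{i\in\mathcal A}\sigma_i^2+\epsilon.$$

*Proof.* First let $\mathbf W=\mathbf 0$. Use distinct Vandermonde columns on $\mathcal A$ and zero columns elsewhere. Let $\mathcal T\subseteq\mathcal A$ with $|\mathcal T|<M$. No column in $\mathcal A\setminus\mathcal T$ lies in the span of the columns in $\mathcal T$. Since the amplitudes have densities, almost surely $\mathbf Y_0\triangleq\boldsymbol\Phi\mathbf X$ lies in that span if and only if $\mathcal S\cap\mathcal A\subseteq\mathcal T$.

Hence $\mathbf Y_0$ determines whether $\mathcal E$ occurs, and on $\mathcal E$ it determines $(X_i)_{i\in\mathcal A}$. Apply the scalar channels independently. Set $\hat X_i=U_i\mathbf 1_{\mathcal E}$ on $\mathcal A$ and $\hat X_i=0$ elsewhere. The rate bound follows from memorylessness and $H(\mathbf 1_{\mathcal E})\le\log2$. The distortion bound holds because $\mathcal E$ depends only on $\mathbf B$.

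With noise, use the matrix $\mu\boldsymbol\Phi$. The encoder draws $\mathbf Y_0'$ from the conditional law of $\mathbf Y_0$ given $\mathbf Y$ and feeds it to the noiseless test channel. By data processing, the rate does not increase. With $f(\mathbf Y_0)=\mathbb E[\mathbf X|\mathbf Y_0]$, the distortion changes by
$$2\,\mathbb E\big[(f(\mathbf Y_0')-f(\mathbf Y_0))^{\rm T}\hat{\mathbf X}\big].$$
The law of $\hat{\mathbf X}$ does not depend on $\mu$. Also, $\mathbb E\|f(\mathbf Y_0')-f(\mathbf Y_0)\|^2$ is twice the minimum mean square error of estimating $f(\mathbf Y_0)$ from $\mathbf Y$. This tends to zero as $\mu\to\infty$, because $\mathbf Y/\mu\to\mathbf Y_0$ and $f$ is an $L^2$ limit of bounded continuous functions. $\square$

### B. Characterization of the Optimal Remote RDF

**Theorem 2.** *Let $N\to\infty$ and $M/N\to\delta>0$, with arbitrary noise covariances. Let the source be homogeneous with $\rho\le1/5$, or uniformly $K$-sparse with $K/N\to\rho\in(0,1/5)$. Put $\vartheta=\min\{1,\delta/\rho\}$. Then*

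$$\lim_{N\to\infty}R^\star_{M,N}(D)=\vartheta\,R_\rho\Big(\rho-\frac{\rho-D}{\vartheta}\Big),\qquad\rho(1-\vartheta)<D<\rho.\tag{29}$$

*Distortions $D<\rho(1-\vartheta)$ are unattainable for large $N$.*

*For a homogeneous source with $\rho>1/5$, (29) holds when the argument of $R_\rho$ lies outside $(D_0,D_1)$. Otherwise, all limit points of $R^\star_{M,N}(D)$ lie between $R^{\rm ts}(\vartheta,D)-\vartheta(1-\rho)\log\frac1{1-\rho}$ and $R^{\rm ts}(\vartheta,D)$.*

*Proof.* *1) Achievability.* Take $\vartheta'<\vartheta$ and $D'<D$, close to $\vartheta$ and $D$. Apply Proposition 3 with $|\mathcal A|=\lfloor\vartheta'N\rfloor$ and nearly optimal scalar channels at distortion $\rho-(\rho-D')/\vartheta'$.

The count $\sum_{i\in\mathcal A}B_i$ has mean $(\rho\vartheta'+o(1))N$ and variance at most $N/4$. Since $\rho\vartheta'<\delta$, we have $\Pr(\mathcal E^{\rm c})\to0$. Thus $\limsup R^\star_{M,N}(D)\le R^{\rm ts}(\vartheta',D')$, and continuity gives the upper bound.

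In the $K$-sparse case, each entry has density $K/N$. It can be coupled to an entry of density $\rho$ with mean square difference $|K/N-\rho|$. Precede each scalar channel by this coupling. The rate does not increase, and the distortion changes by $o(1)$.

*2) Converse for the homogeneous source.* In (27), use $j\ge0$ and $\theta\le\min\{1,M/(\rho N)\}$, and let $N\to\infty$. Choose $\eta$ to attain (6) at $\rho-(\rho-D)/\vartheta$. The statements for $\rho>1/5$ follow as in Theorem 1.

*3) Converse for the $K$-sparse source.* Put $\rho_N=(K+1)/(N+1)$, which is at most $1/5$ for large $N$. Fix $\eta$, rescale as in Proposition 2, and form $V$ in (23) for the pair $(\rho_N,\sigma)$ with $\sigma=\eta^{-1/2}$.

The value $K$ is a mode of the binomial law with parameters $(N,\rho_N)$, so it has probability at least $1/(N+1)$. Conditioning (24) on $|\mathcal S|=K$ shows that (24) holds for the $K$-sparse source with $V+\log(N+1)$ in place of $V$.

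Let $\tau_k$ be the average of $\operatorname{Tr}\boldsymbol P_{\mathcal S}$ over $|\mathcal S|=k$. Counting pairs $(\mathcal S,i)$ gives
$$\mathbb E\sum_{i:B_i=1}\ell_i=\tau_K,\qquad\mathbb E\sum_{i:B_i=0}\ell_i=\frac{N-K}{K+1}\,\tau_{K+1}=\frac{1-\rho_N}{\rho_N}\,\tau_{K+1}.$$
For nonsingular noise, $\operatorname{Tr}\boldsymbol P_{\mathcal S}=M-\operatorname{Tr}(\boldsymbol\Sigma_{\mathbf W}\boldsymbol\Sigma_{\mathcal S}^{-1})$ is nondecreasing in $\mathcal S$. This monotonicity passes to singular noise by a limit, so $\tau_{K+1}\ge\tau_K$.

Since $v(0)\le0$, we obtain $\mathbb EV\le\tau_K\,j(\rho_N,\sigma)/\rho_N$. Therefore
$$J_{\boldsymbol\Phi}(\eta)\le\frac{\min\{M,K\}}{\rho_N}\,j(\rho_N,\eta^{-1/2})+\log(N+1).$$
Divide by $N$, use the continuity of $j$ in $\rho$, and conclude as in step 2.

Finally, for both sources $ND_{\mathbf Z|\mathbf B}\ge\mathbb E\|\mathbf X\|^2-M$. This excludes $D<\rho(1-\vartheta)$ for large $N$. $\square$

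### C. Unequal Densities and Variances

For non-identical entries, matrix design reduces to a fractional knapsack problem. Entry $i$ has value $j_i$ and uses $\rho_i$ measurements.

**Theorem 3.** *Let $N\ge2$, $\rho_i\le1/5$, and $\sigma_i\le\bar\sigma$. For $\eta>0$, put $j_i=j(\rho_i,\sigma_i/\sqrt\eta)$ and*
$$J^\circ\triangleq\max\Big\{\sum_i\vartheta_ij_i:\ \vartheta_i\in[0,1],\ \sum_i\rho_i\vartheta_i\le M\Big\}.$$
*Then, for every noise covariance,*
$$J^\circ-C\sqrt{N\log N}\ \le\ \sup_{\boldsymbol\Phi}J_{\boldsymbol\Phi}(\eta)\ \le\ J^\circ,$$
*where $C$ depends only on $\bar\sigma^2/\eta$.*

*Proof.* The upper bound follows from Proposition 1, (22), and (9).

For the lower bound, sort the entries by decreasing $j_i/\rho_i$. The maximum $J^\circ$ is attained by filling the budget in this order. Let $\mathcal A$ be the longest initial segment with $\sum_{i\in\mathcal A}\rho_i\le M-\sqrt{N\log N}$, or the empty set if there is none. Since $j_i/\rho_i\le\bar\sigma^2/(2\eta)$,
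$$\sum_{i\in\mathcal A}j_i\ge J^\circ-\big(1+\sqrt{N\log N}\big)\frac{\bar\sigma^2}{2\eta}.$$
Hoeffding's inequality gives $\Pr(\mathcal E^{\rm c})\le N^{-2}$. Apply Proposition 3 with channels that approach the values $j_i$. $\square$

## V. RATE-DISTORTION BEHAVIOR OF OPTIMAL LOSSY CS

Throughout this section, the source is homogeneous with $\rho\le1/5$.

### A. Effect of the Number of Measurements

A Gaussian source with a non-flat spectrum can attain its direct RDF from fewer measurements than lossless recovery needs [6]. A sparse source might be expected to behave similarly, since a low-rate code ignores most small entries. The next result rules this out.

**Corollary 1.** *For each $D\in(0,\rho)$, we have $R^\star_{M,N}(D)\to R_\rho(D)$ if and only if $\delta\ge\rho$.*

*Proof.* Sufficiency is (29). Let $\delta<\rho$, let $\eta$ attain (6) at $D$, and put $\sigma=\eta^{-1/2}$. By (27),
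$$\liminf R^\star_{M,N}(D)\ge R_\rho(D)+(1-\delta/\rho)\,j(\rho,\sigma).$$
It suffices to show that $j(\rho,\sigma)>0$.

Suppose instead that $j(\rho,\sigma)=0$. Then $\sigma\le1$ by (28). For $X=\sigma BG$, (7) gives
$$\mathbb E[XU-U^2/2]-I(X;U)\le\mathbb E\log\big(\rho+(1-\rho)e^{-U^2/2}\big).$$
Take test channels with $\mathbb E(X-U)^2\le\sigma^2D$ and $I(X;U)\to R_\rho(D)$. Along them, the left side tends to $j(\rho,\sigma)=0$. This forces $U\to0$ in probability. Fatou's lemma then gives $\sigma^2D\ge\mathbb EX^2=\sigma^2\rho$, a contradiction. $\square$

### B. Cost of the Unknown Support

It is known that $R_\rho(D)=h(\rho)+\frac\rho2\log\frac\rho D+o(1)$ as $D\downarrow0$ [15]. For $\delta\le\rho$, Theorem 2 therefore gives

$$\lim_{N\to\infty}R^\star_{M,N}(D)=\frac\delta2\log\frac{\delta}{D-\rho+\delta}+\delta\,\frac{h(\rho)}{\rho}+o(1),\qquad D\downarrow\rho-\delta.\tag{30}$$

The side information bound of [5] is obtained by reverse water-filling over the eigenvalues of the matrices $\boldsymbol P_{\mathcal S}$. Each of these matrices has at most $M$ nonzero eigenvalues, none exceeding one. The minimum of that bound over $\boldsymbol\Phi$ thus tends to the first term of (30).

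The second term is consequently the exact high-rate cost of not knowing the support. It equals $h(\rho)/\rho$ per measurement, which is $4.69$ bits at $\rho=0.1$ and $8.08$ bits at $\rho=0.01$. No choice of matrix reduces it.

## VI. CONCLUSIONS AND FUTURE WORK

We determined the asymptotic trade-off between nonadaptive linear measurements, rate, and mean square error for Bernoulli–Gaussian sources of density at most $1/5$, over matrices of unconstrained norm. An optimal system senses a subset of the entries without loss and discards the rest. The converse holds in every dimension and under any Gaussian noise.

The restriction on the density enters only through the scalar Proposition 1. Proving that every pair $(\rho,\sigma)$ is regular would remove it. Under a norm constraint on a noisy matrix, Theorem 1 remains a lower bound, but the optimum is not determined. Adaptive measurements are also not covered, since the proof uses the fact that $\mathbf Z$ is Gaussian given the support.
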